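# A Proof Without Computation of the Optimality of Chew's Searching Plan

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One stationary object lies in one of $R$ boxes, with a given prior distribution. An inspection takes unit time, may overlook the object, and never succeeds in a wrong box. Inspections are independent given the object's location. Chew proved that always inspecting a box with the best current chance of success maximizes, for every $k$, the probability of success within $k$ inspections, and hence minimizes the expected length of the search. This note proves his theorem, for any method of breaking ties, by one induction and the inequality $P(A\cup B)\le P(A)+P(B)$. No detection probability or posterior distribution is evaluated.

## 1. Summary and Introduction

A searcher who can overlook an object may have to open the same box many times, and must decide in what order to make his inspections. The obvious policy is the *greedy* one: look wherever the next inspection is most likely to succeed. The main theorem of Chew's report [1] (see also [2]) concerns a single stationary object and conditionally independent inspections of equal duration, without false detections. It says that a greedy plan is then the best plan for every deadline at once. His proof divides the plan into runs of inspections of one box, and uses nested inductions to compare sums of powers of the overlook probabilities.

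Much shorter proofs have long been known. The simplest known to me is a *sorting proof*. One computes the probability of first finding the object on the $j$th inspection of box $i$, and shows that a greedy plan collects these numbers in decreasing order. This approach underlies Black's treatment of expected cost [3], recently presented again by Lidbetter [4], and Kadane's treatment of search under a budget [5]. The expected-time result was also obtained by Norris, Bram and Blackwell; see [6] for the history.

The proof below does without these numbers. It rests on one observation. If a list of inspections omits the best box, then an inspection of that box duplicates nothing in the list, and so it can replace any member of the list without loss.

The surrounding devices are borrowed. Chew himself notes that the order of a fixed list of inspections is immaterial. Moving the best box forward is the familiar interchange argument, used for expected cost by Ross [7]. Making the first choice greedy and then recursing is the textbook scheme for greedy algorithms [8]. I have not seen the theorem proved in this way, but I have not seen all the older sources in full, and so elementary an argument may be folklore.

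Section 2 contains the theorem and its complete proof. Section 3 compares it with the sorting proof.

## 2. The Main Problem

The object is in box $i$ with probability $p_i\ge 0$, where $p_1+\dots+p_R=1$. An inspection of box $i$ succeeds with probability $1-\alpha_i$ if the object is there, where $0\le\alpha_i<1$, and fails if it is elsewhere. Given the location of the object, all inspections are independent.

A *searching plan* $\delta$ is an infinite sequence of boxes. This covers adaptive rules as well, since a search still in progress has seen only failures. Let $N$ be the number of the first successful inspection, with $N=\infty$ if there is none.

Call a plan *greedy for $p$* if, at each stage reached with positive probability, it inspects a box that maximizes the conditional probability of success, given that the earlier inspections failed. Ties may be broken in any way. Chew's plan is the one that breaks them by smallest index.

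**Theorem 1.** *Let $\delta^\ast$ be greedy for $p$. For every plan $\delta$ and every integer $k\ge0$,*

$$P_p[N>k\mid\delta^\ast]\;\le\;P_p[N>k\mid\delta]. \tag{2.1}$$

*Consequently $E_p[N\mid\delta^\ast]\le E_p[N\mid\delta]$.*

**Proof.** We use induction on $k$, for all priors at once. The case $k=0$ is trivial, so let $k\ge1$. Imagine that the first $k$ inspections are all carried out, even after a success. Then $N\le k$ means that at least one of them succeeds, and the probability of this does not depend on their order.

Let $g$ be the first box of $\delta^\ast$. *We may assume that $\delta$ also begins with $g$.* If $g$ occurs among the first $k$ terms of $\delta$, move one such term to the front, which leaves the probability of $N\le k$ unchanged. If it does not, replace the first term by $g$. To see that this loses nothing, let $A$ and $G$ be the events that the old and the new first inspection succeed, and let $B$ be the event that at least one of the other $k-1$ succeeds. Then $P(A)\le P(G)$ by the choice of $g$. Also $G$ and $B$ are disjoint, since $G$ requires the object to be in box $g$ and $B$ requires it to be elsewhere. Hence

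$$P(A\cup B)\;\le\;P(A)+P(B)\;\le\;P(G)+P(B)\;=\;P(G\cup B). \tag{2.2}$$

The two plans now begin with the same inspection. If it is certain to succeed, both sides of (2.1) are zero. Otherwise, condition on its failure. By conditional independence, what remains is the same problem with a new prior, and by definition the rest of $\delta^\ast$ is greedy for that prior. Apply the induction hypothesis to the next $k-1$ inspections of the two plans, and multiply by the probability of the first failure. This gives (2.1).

Finally, sum (2.1) over $k$, using $E[N]=\sum_{k\ge0}P[N>k]$. ∎

Chew states his Theorem 1 in terms of allocations, and that statement is (2.1) written out. Let $k_1,\dots,k_R$ be nonnegative integers with sum $k$, and let $n_r$ be the number of inspections of box $r$ among the first $k$ of $\delta^\ast$. Take any $\delta$ whose first $k$ terms contain each box $r$ exactly $k_r$ times. Then (2.1) reads

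$$\sum_{r=1}^R p_r\alpha_r^{\,n_r}\;\le\;\sum_{r=1}^R p_r\alpha_r^{\,k_r}\qquad(0^0=1). \tag{2.3}$$

This is inequality (2.10) of [1], where $k$ is written as $K_0+\dots+K_{m-1}+n$.

## 3. A Comparison

Specialized to Theorem 1, the sorting proof has four steps.

(i) Compute the probability $w_{ij}=p_i\alpha_i^{\,j-1}(1-\alpha_i)$ that the object is first found on the $j$th inspection of box $i$. For any plan, $P[N\le k]$ is then a sum over $k$ distinct positions of the infinite array $(w_{ij})$.

(ii) Use Bayes' theorem to show that, after $n_r$ failures in each box $r$, the chance of success in box $i$ is $w_{i,n_i+1}\big/\sum_r p_r\alpha_r^{\,n_r}$. A greedy plan therefore takes the largest of the first unused entries of the rows.

(iii) Observe that each row is nonincreasing. The entry taken is therefore a largest unused entry of the whole array, and so the first $k$ steps take $k$ largest entries.

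(iv) Conclude that no other $k$ entries have a greater sum.

That proof translates both the objective and the plan into statements about an auxiliary array, and then solves a selection problem for the array. The proof in Section 2 uses none of these four steps. It applies the definition of a greedy plan as it stands, and it only ever compares the chances of two *first* inspections. It never needs to know how repeated failure changes the value of a box, or even that the value decreases. The numbers $\alpha_i$ do not appear in it.

What it uses instead are three immediate features of the model: inspections can be reordered, inspections of different boxes cannot both succeed, and a failure leaves a problem of the same kind.

The sorting proof is already short, and the two proofs are of similar length on the page. The simplification claimed here is the removal of the auxiliary array, the Bayes calculation and the monotonicity argument, in favor of the single line (2.2). The array remains useful for unequal inspection times, which lie outside Chew's theorem and are not treated here.
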